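\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Compact Matrices from the Secant Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-Newton methods reach large problems through compact representations, which replace a
sequence of dense updates by one low-rank formula. Brust found such a formula for the general
symmetric rank-2 update with arbitrary parameter vectors, and verified it by an induction with
two block inversions in each step. We give a short direct proof. The secant equations supply a
triangular change of basis that turns the compact formula into the plain sum of the updates.
No induction or block inversion is needed, and the hypotheses are unchanged.
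\end{abstract}

\noindent\textbf{Key words.} quasi-Newton, compact representation, secant equation, rank-2 update,
triangular factorization, limited-memory

\smallskip
\noindent\textbf{MSC codes.} 15A23, 65F55, 90C53

\section{Introduction}
Fitting a model with many parameters leads to the problem
\begin{equation}\label{eq:main}
  \underset{w\in\mathbb{R}^d}{\text{minimize}}\ f(w),
\end{equation}
in which the gradient $g(w)=\nabla f(w)$ can be evaluated, but a $d\times d$ Hessian is too costly
to compute or store. Limited-memory quasi-Newton methods estimate the Hessian, or its inverse, by a
simple initial matrix plus a correction of low rank. A \emph{compact representation} (Byrd, Nocedal
and Schnabel \cite{BNS94}) writes this correction directly in terms of the stored vectors and a
small middle matrix. Brust \cite[Theorem 3.1]{Brust24} obtained one representation for a whole
family of updates, including those of BFGS and Greenstadt. The subject of this note is a simpler
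proof of that theorem.

\subsection{Notation}
We mostly follow \cite{Brust24}. The number of updates is $k\ge1$, and indices that refer to updates
run from $0$ to $k-1$. For $X,Y\in\mathbb{R}^{d\times k}$ with columns $x_i$ and $y_j$, the matrix
$R^{XY}$ is the upper triangular part of $X^TY$: its $(i,j)$ entry is $x_i^Ty_j$ if $i\le j$ and
zero otherwise. The subscript $k$ on a matrix of stored data is dropped when $k$ is fixed.

\section{Unconstrained Optimization}
A quasi-Newton method for eq.~\eqref{eq:main} computes iterates $w_i$ from a symmetric estimate $B_i$
of the Hessian or $H_i$ of its inverse. The estimates are updated with the vectors
$s_i=w_{i+1}-w_i$ and $y_i=g(w_{i+1})-g(w_i)$, although the origin of these vectors plays no role
below. For any $v_i\in\mathbb{R}^d$ with $v_i^Ty_i\ne0$, the general rank-2 update in Dennis and
Mor\'e \cite[eq.~7.24]{DM77} is
\begin{equation}\label{eq:recH}
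  H_{i+1}=H_i+\frac{r_iv_i^T+v_ir_i^T}{v_i^Ty_i}-\frac{r_i^Ty_i}{(v_i^Ty_i)^2}\,v_iv_i^T,
  \qquad r_i=s_i-H_iy_i .
\end{equation}
The choice $v_i=s_i$ gives BFGS and $v_i=y_i$ gives Greenstadt's update. For $c_i^Ts_i\ne0$, the
counterpart for the Hessian is \cite[eq.~7.9]{DM77}
\begin{equation}\label{eq:recB}
  B_{i+1}=B_i+\frac{q_ic_i^T+c_iq_i^T}{c_i^Ts_i}-\frac{q_i^Ts_i}{(c_i^Ts_i)^2}\,c_ic_i^T,
  \qquad q_i=y_i-B_is_i ,
\end{equation}
where $c_i=s_i$ gives the Powell-Symmetric-Broyden (PSB) update.

\subsection{Compact Representation}
Let $S_k,Y_k,V_k,C_k\in\mathbb{R}^{d\times k}$ have the columns $s_i,y_i,v_i,c_i$, $0\le i<k$.
Let $L_k$, $D_k$ and $R_k$ be the strictly lower triangular, diagonal and upper triangular parts of
$S_k^TY_k$, so that $S_k^TY_k=L_k+R_k$. For BFGS, Byrd, Nocedal and Schnabel
\cite[Theorem 2.2]{BNS94} showed that
\begin{equation}\label{eq:bfgs}
  H_k=H_0+\bmat{S_k&H_0Y_k}
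  \bmat{R_k^{-T}(D_k+Y_k^TH_0Y_k)R_k^{-1}&-R_k^{-T}\\-R_k^{-1}&0}
  \bmat{S_k&H_0Y_k}^T .
\end{equation}
Representations followed for the Broyden class (DeGuchy, Erway and Marcia \cite{DEM18}), for
structured BFGS (Brust, Di, Leyffer and Petra \cite{BDLP21}) and for PSB (Kanzow and Steck
\cite{KS23}). All of these are proved by induction on the number of updates.

The closest work, and the only earlier proof that we know for arbitrary $v_i$, is Brust's
\cite{Brust24}. It checks the case $k=1$ and then substitutes the formula for $H_k$ into
eq.~\eqref{eq:recH}. The resulting $3\times3$ block matrix is inverted in two stages, permuted,
and compared block by block with the formula for $H_{k+1}$.

\subsection{Contributions}
We prove Brust's theorem by factoring its middle matrix, for all $k$ updates at once. The proof starts
from two classical properties of eq.~\eqref{eq:recH}, both of which we verify. One is the secant
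equation $H_{i+1}y_i=s_i$. The other is that each correction has the form $uv^T+vu^T$, a form
studied by Gay \cite{Gay76}. The new step is to observe that a single sum, obtained from these two
properties, factors both the outer and the middle matrix of the representation. For rank-1
recursions an analogous link with triangular factorizations is well known (see Chu, Funderlic and
Golub \cite{CFG95}). We also deduce the representation of eq.~\eqref{eq:recB}, correcting one
block in its statement in \cite{Brust24}.

\section{Compact Representations}
The main result is the following.

\begin{theorem}[Brust {\cite[Theorem 3.1]{Brust24}}]\label{thm:H}
Let $H_0\in\mathbb{R}^{d\times d}$ be symmetric, and let $s_i,y_i,v_i\in\mathbb{R}^d$ be any vectors
with $v_i^Ty_i\ne0$ for $0\le i<k$. Then
\[
  M_k=\bmat{0&R_k^{VY}\\(R_k^{VY})^T&W_k},
  \qquad\text{where}\quad W_k=R_k+R_k^T-(D_k+Y_k^TH_0Y_k),
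\]
is nonsingular, and the matrix generated by eq.~\eqref{eq:recH} is
\begin{equation}\label{eq:compH}
  H_k=H_0+\bmat{V_k&S_k-H_0Y_k}\,M_k^{-1}\,\bmat{V_k&S_k-H_0Y_k}^T .
\end{equation}
\end{theorem}

\begin{proof}
Let $Z=S-H_0Y$, with columns $z_i$. By its definition, $W$ is the symmetric matrix with
$W_{ij}=z_i^Ty_j$ for $i\le j$.

When eq.~\eqref{eq:recH} is applied to $y_i$ the two multiples of $v_i$ cancel, so that
$H_{i+1}y_i=H_iy_i+r_i=s_i$. Splitting the last term of eq.~\eqref{eq:recH} in half gives
\begin{equation}\label{eq:uv}
  H_{i+1}-H_i=u_iv_i^T+v_iu_i^T,
  \qquad u_i=\frac{r_i}{v_i^Ty_i}-\frac{r_i^Ty_i}{2(v_i^Ty_i)^2}\,v_i .
\end{equation}
Put $U=\bmat{u_0&\cdots&u_{k-1}}$, $A=R^{VY}$ and $T=R^{UY}$. Summing eq.~\eqref{eq:uv}, we obtain
\begin{equation}\label{eq:sum}
  z_i=(H_{i+1}-H_0)y_i=\sum_{m\le i}\big(A_{mi}\,u_m+T_{mi}\,v_m\big).
\end{equation}
For $j\ge i$, the inner product of this sum with $y_j$ is
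$W_{ij}=\sum_{m\le i}(A_{mi}T_{mj}+T_{mi}A_{mj})$.
Since $A$ and $T$ are upper triangular and $W$ is symmetric, these two identities say that
\begin{equation}\label{eq:ZW}
  Z=UA+VT,\qquad W=A^TT+T^TA .
\end{equation}
In block form,
\begin{equation}\label{eq:fact}
  \bmat{V&Z}=\bmat{V&U}G,\qquad M=G^TJG,
  \qquad\text{where}\quad G=\bmat{I&T\\0&A},\quad J=\bmat{0&I\\I&0}.
\end{equation}
The triangular matrix $G$ is nonsingular because $A_{ii}=v_i^Ty_i\ne0$. Hence $M$ is nonsingular,
$GM^{-1}G^T=J^{-1}=J$, and
\[
  \bmat{V&Z}M^{-1}\bmat{V&Z}^T=\bmat{V&U}J\bmat{V&U}^T=UV^T+VU^T=H_k-H_0,
\]
where the last equality is the sum of eq.~\eqref{eq:uv} over $0\le i<k$.
\end{proof}

We add three observations. First, for any data the zero block of $M_k$ gives
$\det M_k=(-1)^k\prod_{i<k}(v_i^Ty_i)^2$. Thus the recursion and the compact formula are defined
for exactly the same data. Neither definiteness of $H_0$ nor linear independence of the stored
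vectors is required, and $k$ may exceed $d$.

Second, eq.~\eqref{eq:fact} explains the middle matrix: it is the constant matrix $J$ after the
change of basis that replaces the recursively defined vectors $u_i$ by the data $z_i$. In
particular, $M_k$ has exactly $k$ positive and $k$ negative eigenvalues.

Third, the proof divides by no data other than the numbers $v_i^Ty_i$. The intermediate inverse in
\cite{Brust24} also divides by $y_i^Tz_i$, which later cancels. That number can be zero, as it is
for the newest pair under the usual scaling $H_0=(s_{k-1}^Ty_{k-1}/y_{k-1}^Ty_{k-1})I$. Here this
case needs no separate argument.

As in \cite{Brust24}, the result for the Hessian estimate follows by exchanging the roles of the
vectors.

\begin{theorem}\label{thm:B}
Let $B_0\in\mathbb{R}^{d\times d}$ be symmetric, and let $s_i,y_i,c_i\in\mathbb{R}^d$ be any vectors
with $c_i^Ts_i\ne0$ for $0\le i<k$. Then
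\[
  N_k=\bmat{0&R_k^{CS}\\(R_k^{CS})^T&L_k+L_k^T+D_k-S_k^TB_0S_k}
\]
is nonsingular, and the matrix generated by eq.~\eqref{eq:recB} is
\begin{equation}\label{eq:compB}
  B_k=B_0+\bmat{C_k&Y_k-B_0S_k}\,N_k^{-1}\,\bmat{C_k&Y_k-B_0S_k}^T .
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:H} with $(B_0,y_i,s_i,c_i)$ in place of $(H_0,s_i,y_i,v_i)$. Then $R_k$ is
replaced by the upper triangular part of $Y_k^TS_k$, which is $L_k^T+D_k$. Therefore
$R_k+R_k^T-D_k$ is replaced by $L_k+L_k^T+D_k$.
\end{proof}

The statement in \cite[Theorem 3.2]{Brust24} keeps the expression $R_k+R_k^T-D_k$. It is correct if
$R_k$ is read there as the upper triangular part of $Y_k^TS_k$, rather than of $S_k^TY_k$.
Section~\ref{sec:exB} shows that the distinction matters.

\subsection{Implications}
Multiplying by $M$ confirms the explicit inverse \cite[eq.~(3.11)]{Brust24}
\begin{equation}\label{eq:invM}
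  M^{-1}=\bmat{-A^{-T}WA^{-1}&A^{-T}\\A^{-1}&0},\qquad A=R^{VY}.
\end{equation}
Brust \cite[Corollary 3.4]{Brust24} observed that Theorem~\ref{thm:H} contains the BFGS
representation. We include the calculation, which completes a proof of eq.~\eqref{eq:bfgs}
without induction.

\begin{corollary}
If $H_0$ is symmetric, $v_i=s_i$ and $s_i^Ty_i\ne0$ for $0\le i<k$, then the matrix generated by
eq.~\eqref{eq:recH} satisfies eq.~\eqref{eq:bfgs}.
\end{corollary}

\begin{proof}
Here $V=S$ and $A=R$, so eqs.~\eqref{eq:compH} and \eqref{eq:invM} give
\[
  H_k-H_0=SR^{-T}(R+R^T-W)R^{-1}S^T-SR^{-T}Y^TH_0-H_0YR^{-1}S^T .
\]
Since $R+R^T-W=D+Y^TH_0Y$, this is eq.~\eqref{eq:bfgs}.
\end{proof}

\section{Numerical Examples}
Both examples have $d=k=2$ and can be checked by hand.

\subsection{The factorization}
Let $H_0=V=I$ and
\[
  S=\bmat{3&2\\1&0},\qquad Y=\bmat{1&1\\0&1},\qquad\text{so that}\quad A=Y,\quad
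  Z=\bmat{2&1\\1&-1},\quad W=\bmat{2&3\\3&0}.
\]
Note that $y_1^Tz_1=0$. The recursion gives
\[
  H_1=\bmat{3&1\\1&1},\qquad H_2=\bmat{3&-1\\-1&1},\qquad
  U=\bmat{1&-2\\1&0},\qquad T=\bmat{1&2\\0&-2}.
\]
These matrices satisfy eq.~\eqref{eq:ZW}, and eq.~\eqref{eq:compH} returns $I+U+U^T=H_2$.

\subsection{The Hessian estimate}\label{sec:exB}
Let $B_0=0$, $C=S=I$ and $Y=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, so that
$R=Y$ and $L=D=0$. The recursion in eq.~\eqref{eq:recB} gives $B_1=0$ and $B_2=Y+Y^T$. If the lower
right block of the middle matrix is $X$, the right side of eq.~\eqref{eq:compB} equals $Y+Y^T-X$.
Theorem~\ref{thm:B} has $X=0$ and returns $B_2$. The choice $X=R+R^T-D$ returns the zero matrix.

\section{Conclusion}
The compact representation of the general rank-2 update is the sum $H_0+UV^T+VU^T$ written in
another basis. The secant equations give the triangular change of basis, and their inner products
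with the vectors $y_j$ give the middle matrix. This proves Brust's theorem in full, and with it
the representations of the BFGS, Greenstadt and PSB matrices.

\end{document}
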